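# PPAD-Hardness of a Class of Quasi-Variational Inequalities for Adaptive Image Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract** In solution-dependent total variation denoising, the structure tensor of the unknown result orients the local constraint sets of the regularizer. We ask whether a solution can be computed efficiently when no contraction condition is imposed. We consider standard finite differences in two dimensions and truncated smoothing kernels whose outer radius exceeds the inner one by at least four pixels. At high coherence, the constraint sets are assumed to be rotated copies of a symmetric convex body other than a disc. We show that every such model simulates arbitrary additive networks on a grid, with the network encoded in the input image alone. Hence finding an approximate solution is PPAD-hard, even for a fixed tolerance in the maximum norm and a fixed finite set of gray values. Moreover, sufficiently large images with Gaussian noise have, with high probability, exponentially many solutions and an open set of starting points from which the fixed point iteration does not converge.

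**Keywords** Quasi-variational inequalities · adaptive image denoising · structure tensor · computational complexity

## 1 Introduction

Anisotropic variants of total variation denoising [11] smooth along edges more strongly than across them. Lenzen, Becker, Lellmann, Petra and Schnörr [5] proposed to take the edge directions from the denoised image itself. The result is a quasi-variational inequality (QVI) whose local constraint sets, for instance rectangles or ellipses, turn with the structure tensor of the solution.

A solution exists for all data. Convergent algorithms, in contrast, have been obtained under smallness conditions that make a fixed point map contractive [5, 7]. The problem has much structure: it is local, its inner problem is convex, and its steering rule is fixed in advance. It is therefore natural to ask whether some better algorithm solves it for every image.

This paper gives a negative answer, unless all problems in PPAD, the class of Brouwer fixed points and Nash equilibria [10], are solvable in polynomial time. The result holds for each model that satisfies Assumption 1 below. Apart from boundedness and continuity, this assumption restricts the radii of the two smoothing kernels and requires that the rotating shape is not a disc. The shape may be arbitrarily close to a disc.

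The proof rests on the following mechanism. In a generic image of high contrast, the dual variable is pinned at a boundary point of its constraint set. This fails at pixels where the structure tensor is isotropic. There, a small change of the image turns the constraint set through a large angle, so that the pixel acts as an amplifier. The flat regions produced by total variation act as wires. Together they can simulate any additive network on a grid.

Section 2 specifies the model. Section 3 reviews prior work and states the simulation theorem, which is proved in Section 4. Section 5 applies it to complexity and to noisy data. Two technical lemmas are proved in the appendix.

## 2 Problem

### 2.1 Primal and Dual Formulation

Let $\Omega\subset\mathbb Z^2$ be a square grid with $n$ pixels. Let $\nabla$ be the forward difference gradient with Neumann boundary conditions, and $\operatorname{div}=-\nabla^\top$. The vector $\nabla u(x)$ depends only on the *triple*
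$$\Delta_x=\{x,\,x+e_1,\,x+e_2\}.$$
Likewise, $p(x)$ enters $\operatorname{div}p$ only on $\Delta_x$. At an interior pixel $x$, its contribution to $\operatorname{div}p(x)$ is $p_1(x)+p_2(x)$.

Given data $f$, a steering image $w$ and compact convex sets $\mathcal D_x(w)\subset\mathbb R^2$, we define
$$T_f(w):=\operatorname*{argmin}_u\ \frac12\|u-f\|_2^2+\sum_{x}h_{\mathcal D_x(w)}(\nabla u(x)),\tag{1}$$
where $h_{\mathcal D}$ is the support function of $\mathcal D$. We have $u=T_f(w)$ if and only if there is a $p$ with
$$u=f+\operatorname{div}p,\qquad p(x)\in\operatorname*{argmax}_{q\in\mathcal D_x(w)}\langle q,\nabla u(x)\rangle\quad\forall x.\tag{2}$$
For $w=u$, this is the QVI of [5]. We call $u$ a *solution* if $u=T_f(u)$, and an *$\varepsilon$-solution* if $\|u-T_f(u)\|_\infty\le\varepsilon$. The *outer iteration* is $u^{\nu+1}=T_f(u^\nu)$.

### 2.2 Solution-Dependent Adaptivity

Let $K_\sigma,K_\rho$ be smoothing kernels and $\partial_1,\partial_2$ central differences. We write the trace-free part of the structure tensor $J$ in complex form:
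$$Z_y(u):=(\partial_1+\mathrm i\partial_2)(K_\sigma*u)(y),\qquad Q_x(u):=\sum_yK_\rho(x-y)Z_y(u)^2=J_{11}-J_{22}+2\mathrm iJ_{12}.\tag{3}$$
Then $|Q_x|$ is the *coherence*, that is, the difference of the eigenvalues of $J$. The leading eigenvector has angle $\frac12\arg Q_x$. The boundary treatment in (3) plays no role. For $\mathcal K=-\mathcal K\subset\mathbb R^2$ and $q\in\mathbb C\setminus\{0\}$, let $\mathcal K(q)$ denote $\mathcal K$ rotated by $\frac12\arg q$.

**Assumption 1** The following hold, uniformly in $\Omega$.

(i) $K_\sigma$ and $K_\rho$ have the symmetries of the square. They are positive on $[-a,a]^2$ and $[-b,b]^2$, respectively, and vanish elsewhere. The integers $a,b$ satisfy $a\ge0$ and $b\ge a+4$.

(ii) $\mathcal D_x(u)$ is continuous in $u$ for the Hausdorff distance, and $B_c(0)\subset\mathcal D_x(u)\subset B_C(0)$ with constants $c,C>0$.

(iii) There is a convex body $\mathcal K=-\mathcal K\subset B_C(0)$, not a disc, such that the Hausdorff distance between $\mathcal D_x(u)$ and $\mathcal K(Q_x(u))$ tends to zero as $|Q_x(u)|\to\infty$, uniformly in $x$ and $u$.

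*Remark 1* The single direction model of [5, Sect. 5.2.1] satisfies (iii) with $\mathcal K=[-\alpha_0,\alpha_0]\times[-\beta_0,\beta_0]$, for all $0<\alpha_0\le\beta_0$ and every edge indicator that equals one at large coherence. The squares and non-circular ellipses mentioned there also satisfy (iii). Stencils and kernel radii are left open in [5]. Condition (i) holds, for example, for Gaussians with $\sigma=1$ and $\rho=3$, truncated at three standard deviations. We use the continuity in (ii) only for the existence of solutions.

## 3 Approach

### 3.1 Prior Work

- Uniqueness and convergence are derived in [5] from the theory of Nesterov and Scrimali [9]. Lenzen, Lellmann, Becker and Schnörr [7] found a contraction condition that does not depend on the image size. Existence in the continuous setting is due to Lenzen and Berger [6].
- General QVIs are PPAD-complete, see Kapron and Samieefar [4] and also [1]. In these results the operator and the constraint map are part of the input, and hardness follows by writing a game as a variational inequality. In (1), both are prescribed by the model and only $f$ can be chosen. We know of no earlier hardness result for this model.
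- We reduce from the Pure-Circuit problem of Deligkas, Fearnley, Hollender and Melissourgos [2]. We also use a variant of Hornik's universal approximation theorem [3] and the additive analogue of the planar crossover for Boolean circuits [8].

### 3.2 Simulation of Networks

Let $\mathcal F$ be a finite set of continuous functions $\mathbb R\to\mathbb R$ that vanish at infinity, with $0\in\mathcal F$. A *network of size $m$* assigns a function $F_{kj}\in\mathcal F$ to each ordered pair of horizontal or vertical neighbors $j,k$ in $\Gamma=\{1,\dots,m\}^2$. It defines the map
$$G:\mathbb R^\Gamma\to\mathbb R^\Gamma,\qquad G(s)_k=\sum_{j\sim k}F_{kj}(s_j).$$

**Theorem 1** *Let Assumption 1 hold, and fix $\mathcal F$ and $\delta>0$. There exist $\varepsilon,\gamma>0$ and a finite set $\mathcal A\subset\mathbb Q$ with the following property. From a network of size $m$ one can compute in polynomial time a square $\Sigma$ of side $O(m)$, a pattern $f^*:\Sigma\to\mathcal A$ and pixels $x_k\in\Sigma$, $k\in\Gamma$. Place $\Sigma$ anywhere in $\Omega$, let $f$ be any image with $|f-f^*|\le\varepsilon$ on $\Sigma$, and put $s_k(u):=u(x_k)/\gamma$. Then:*

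*(i) Every $\varepsilon$-solution satisfies $\|s(u)-G(s(u))\|_\infty\le\delta$.*

*(ii) For each $s^0\in[0,1]^\Gamma$ there is a non-empty open set of images $u^0$ with $\|s(u^0)-s^0\|_\infty\le\delta$ whose outer iterates satisfy $\|s(u^{\nu+2})-G(s(u^\nu))\|_\infty\le\delta$ for all $\nu\ge0$.*

*(iii) Let $s^0\in[0,1]^\Gamma$, and suppose that $G(s)=s^0$ whenever $\|s-s^0\|_\infty\le\delta$. Then there is a non-empty closed convex set $X$, defined by conditions on $u|_\Sigma$ only, such that $T_f(X)\subset X$ and $\|s(u)-s^0\|_\infty\le\delta$ on $X$.*

The proof uses Lemmas 1 and 2 and is completed at the end of Section 4.

## 4 Construction

We first work on $\mathbb Z^2$. Distances between pixels refer to the maximum norm.

### 4.1 The Response of a Rotating Set

Let $\Phi(q):=h_{\mathcal K(q)}((1,1))$. This is a Lipschitz function of $\arg q$. It is non-constant because $\mathcal K$ is not a disc. By continuity, it is non-constant on one of the lines $\operatorname{Re}q=\pm1$. Hence there is a $q_0$ with $|\operatorname{Re}q_0|=1$ such that
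$$\varphi(z):=\Phi(q_0+\mathrm iz)-\Phi(q_0),\qquad z\in\mathbb R,$$
is differentiable at $0$ with $\varphi'(0)\ne0$. The function $\varphi$ is bounded and Lipschitz, and it has limits at $\pm\infty$.

By Lemma 3 in the appendix, each $F\in\mathcal F$ has coefficients $d_r,\mu_r\in\mathbb R$ and $\lambda_r>0$ with
$$\sup_{z\in\mathbb R}\Big|F(z)-\sum_{r=1}^Md_r\,\varphi(\lambda_rz+\mu_r)\Big|<\frac\delta{16}.\tag{4}$$
By inserting terms with tiny coefficients, we arrange that $M$ is the same for all $F$ and that $(-1)^rd_r>0$.

### 4.2 Control Pixels

Put $\ell:=a+b+1\ge5$. The real part of $Z_y$ depends on the pixels in $y+[-a-1,a+1]\times[-a,a]$, and the imaginary part on the transposed rectangle. Thus $Q_x$ depends only on the *window* $N(x)$, which is the square $x+[-\ell,\ell]^2$ without its four vertices.

Each corner $\omega\in\{\pm1\}^2$ of the window has a *horizontal* and a *vertical control*, namely the pixels
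$$x+(\omega_1\ell,\ \omega_2(\ell-1))\qquad\text{and}\qquad x+(\omega_1(\ell-1),\ \omega_2\ell).$$
The shapes of the supports give two properties.

**(C1)** The two controls enter $Q_x$ only through the term $K_\rho(b,b)Z_{x+b\omega}^2$. The horizontal one changes only $\operatorname{Re}Z_{x+b\omega}$ and the vertical one only $\operatorname{Im}Z_{x+b\omega}$. The coefficients are $\omega_1K_\sigma(a,a)/2$ and $\omega_2K_\sigma(a,a)/2$.

**(C2)** Suppose that $x'\neq x$ and that the corner *points away* from $x'$, meaning $\omega_i(x_i-x_i')\ge0$ for $i=1,2$. Then both controls lie outside $N(x')$.

We call the horizontal control of the upper right corner the *input* $\iota(x)=x+(\ell,\ell-1)$. The vertical control of that corner is the *antenna*. The two controls of the upper left corner are the *tuning pixels*. Finally, we set
$$Z_x^\pm:=\frac{2Z_{x+(\pm b,b)}}{K_\sigma(a,a)},\qquad L_x^0:=\mathrm iZ_x^++Z_x^-,\qquad S(x):=\{y\in N(x):y_2\ge x_2+3\}.$$
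Since $b-a-1\ge3$, the linear map $L_x^0$ depends only on the *sensor zone* $S(x)$. The input has coefficient $\mathrm i$ in $L_x^0$.

### 4.3 Layout

Consider the plane directed graph on $\mathbb Z^2$ with $M$ parallel edges $j\to k$, numbered $r=1,\dots,M$, for each ordered pair of neighbors. We represent node $k$ by a finite 4-connected set $C_k$ of pixels, its *core*. The *wire* of $k$ is $W_k:=\bigcup_{x\in C_k}\Delta_x$.

Each edge $j\to k$ is represented by a translate of the following *link*. It consists of two pixels, called *gates*, and two horizontal pieces of core:
$$\begin{aligned}
&\text{amplifier } g=(0,0), &&\{(z,\ell-1):z\ge\ell\}\ \text{ belonging to } C_j,\\
&\text{tap } t=(-\ell,1-\ell), &&\{(z,-\ell):z\le-\ell\}\ \text{ belonging to } C_k.
\end{aligned}\tag{5}$$
Note that $\iota(g)\in W_j$, $\iota(t)=g$ and $t\in W_k$. We choose a doubly periodic layout, with one node per period, that satisfies:

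**(L1)** Amplifiers are more than $20\ell$ apart. Within distance $10\ell$ of an amplifier, the cores are exactly as in (5).

**(L2)** If $x$ is more than $8\ell$ away from all amplifiers, then $x+[-\ell,\ell]^2$ meets at most one wire. It does so only within the union of two adjacent rows and two adjacent columns.

To obtain such a layout, draw the graph periodically with axis-parallel segments and expand each vertex into a tree. Route each edge so that it contains a horizontal segment, traversed from right to left, followed by a vertical one. Magnify the drawing sufficiently and insert the link in the middle of the horizontal segment. The vertical segment absorbs the offset between the two pieces in (5).

All wires have the same number $|W|$ of pixels. From the coordinates in (5) we read off:

**(L3)** The only pixel of a gate's sensor zone that lies in a wire or in the triple of a gate is its input. The triple $\Delta_t$ meets the wires only in $t$, and $\Delta_g$ does not meet them.

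**(L4)** The tuning pixels of a gate, and the antenna of an amplifier, lie in the window of no other gate.

A pixel $x$ is *flat* if $\Delta_x$ is contained in a wire. It is *passive* if it is neither flat nor a gate, and $\Delta_x$ meets a wire or the sensor zone of a gate. It is *free* if it lies in no wire and in no window of a gate.

### 4.4 The Carrier Image

We give amplifiers the sign $\theta_g=1$, and the tap of a link with number $r$ the sign $\theta_t=(-1)^r\operatorname{sign}\varphi'(0)$. We write $Q_x'(U)$ for the derivative of the quadratic map $Q_x$ at $U$.

**Lemma 1** *For every $\tau>0$ there is a periodic image $U$ that vanishes on the wires and has the following properties.*

*(a) At each gate $x$, we have $Q_x(U)=0$, and $\nabla U(x)$ is a positive multiple of $(1,1)$.*

*(b) At each gate $x$, there is a $\kappa_x>0$ such that $L_x:=Q'_x(U)/\kappa_x$ satisfies*
$$|L_xv-\theta_xL_x^0v|\le\tau\max_{N(x)}|v|\qquad\forall v.$$
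*Moreover, $L_x$ maps the images supported on the tuning pixels of $x$ onto $\mathbb C$.*

*(c) At each passive pixel $x$, we have $Q_x(U)\ne0$, and $\langle\cdot,\nabla U(x)\rangle$ has a unique maximizer on $\mathcal K(Q_x(U))$.*

*Proof* All choices are made periodically. Start with $U=0$ on the wires. Give the other pixels of a period distinct positive values, except that $U(x+e_1)=U(x+e_2)>U(x)$ at gates.

*Gates.* We modify the antenna and the tuning pixels of each gate, first for all taps and then for all amplifiers. By (L3), wires and gate triples are unchanged. By (L4), windows of gates already treated are unchanged. By (C1),
$$Q_x(U)=\kappa\big(Z_x^+(U)^2+Z_x^-(U)^2\big)+R,$$
where $\kappa>0$ and $R$ do not depend on the three pixels being modified.

Choose the antenna so that $\operatorname{Im}Z_x^+(U)=\theta_xA$, with $A$ large. The tuning pixels can give $Z_x^-(U)$ any complex value. We take the root of the equation $Q_x(U)=0$ that satisfies $Z_x^-(U)=\theta_xA+O(1)$ as $A\to\infty$. The other $Z_y(U)$ that occur in $Q_x$ do not depend on $A$. Therefore
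$$Q_x'(U)v=2\kappa A\,\theta_xL_x^0v+O\big(\max_{N(x)}|v|\big).$$
For $v$ supported on the tuning pixels we have $Q_x'(U)v=2\kappa Z_x^-(U)Z_x^-(v)$, and this map is onto. Thus (a) and (b) hold for large $A$, with $\kappa_x=2\kappa A$.

The values at the antenna and at the horizontal tuning pixel grow in modulus like $A$. For large $A$, this has two further consequences.

- We have $\nabla U(x)\ne0$ at every non-flat pixel. This is clear if $\Delta_x$ is unmodified. If $\Delta_x$ contains a large value, it also contains an unmodified one. If its only modified pixel is a vertical tuning pixel, its other two values differ.
- For $x=g-(1,1)$, we have $\operatorname{Im}Z_x^-(U)\ne0$. Indeed, the vertical control of the upper left corner of $x$ is the horizontal tuning pixel of $g$. The other two pixels modified for $g$ lie outside $N(x)$.

*Passive pixels.* We now add a small periodic perturbation supported on free pixels. This preserves (a), (b) and the two properties just listed. We claim that (c) holds for almost every such perturbation.

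Fix a passive pixel $x$. By Lemma 4 in the appendix, it has a corner $\omega$ whose horizontal control is free. Moreover $\operatorname{Im}Z_{x+b\omega}(U)\neq0$ for almost every perturbation: either the vertical control is free too, or $x=g-(1,1)$ and the corner is the upper left one.

Vary the horizontal control while keeping the other values in a period fixed. Then $\nabla U(x)\ne0$ stays constant. By (C1), $Q_x(U)$ runs injectively through a non-degenerate parabola. The boundary of $\mathcal K$ contains at most countably many maximal segments, so the values of $Q_x(U)$ that violate (c) lie on countably many lines through the origin. The parabola meets each line at most twice. The claim follows from Fubini's theorem, since a period contains finitely many passive pixels. □

### 4.5 The Data

Let $\gamma\in(0,1]$ and take $U$ from Lemma 1 with $\tau=\gamma^2$. Extend the network to $\mathbb Z^2$ by zero functions. For link number $r$ from $j$ to $k$, take $d_r,\lambda_r,\mu_r$ from (4) for $F=F_{kj}$. Assign to its two gates the parameters
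$$\lambda_g=\frac{\lambda_r}\gamma,\quad\mu_g=\mu_r,\qquad\lambda_t=\frac{\gamma|W|d_r}{\varphi'(0)},\quad\mu_t=0.$$
Then $\operatorname{sign}\lambda_x=\theta_x$ at every gate. By Lemma 1(b) and (L4), there is an image $V$, supported on tuning pixels, with
$$|\lambda_x|\,L_xV=q_0+\mathrm i\mu_x\qquad\text{for every gate }x.\tag{6}$$

Let $p^*(x)$ be the maximizer from Lemma 1(c) at passive pixels, $\frac12\Phi(q_0)(1,1)$ at gates, and $0$ elsewhere. For a large $\Lambda$ and a small $\varepsilon\in(0,1]$, define
$$u^*:=\Lambda U+V,\qquad f^*:=u^*-\operatorname{div}p^*\ \text{ rounded to rationals with error at most }\varepsilon.\tag{7}$$
Only $V$ depends on the network, and its values at a link are determined by $F_{kj}$, $k-j$ and $r$. Hence $f^*$ takes values in a fixed finite set $\mathcal A$ and can be written down from a fixed finite table.

From now on we consider only the wires $W_k$ with $k\in\{0,\dots,m+1\}^2$ and the links that end in them. Let $\Sigma$ be a square of side $O(m)$ that contains their $10\ell$-neighborhood, and choose $x_k\in W_k$. Let $f$ be as in Theorem 1.

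An image $w$ is *admissible* if $|w-u^*|\le8C+3$ on $\Sigma$. It is *clean* if, in addition, its oscillation on each wire is at most $\gamma^2$ and $|w-u^*|\le\gamma^2$ at all sensor pixels other than inputs. Besides $s_k(w)=w(x_k)/\gamma$, we use the intermediate state
$$s_k'(w):=\sum_{\text{links ending in }k}d_r\,(w-u^*)(g),\qquad k\in\Gamma.$$

**Lemma 2** *One can choose $\gamma,\Lambda,\varepsilon$, independently of the network, such that the following hold whenever $\|w'-T_f(w)\|_\infty\le\varepsilon$.*

*(a) $w'$ is admissible. If $w$ is admissible, then $w'$ is clean.*

*(b) If $w$ is clean, then*
$$\|s'(w')-G(s(w))\|_\infty\le\delta/2,\qquad\|s(w')-s'(w)\|_\infty\le\delta/2.$$

*Proof* We choose $\gamma$ first. Constants in $O(\cdot)$ do not depend on $\gamma,U,\Lambda,\varepsilon$. The symbol $o(1)$ refers to $\Lambda\to\infty$ and $\varepsilon\to0$, with $\gamma$ and $U$ fixed. All estimates are uniform in the network, because only finitely many local configurations occur.

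Let $u=T_f(w)$, with $p$ as in (2). By (7),
$$|u-u^*-\operatorname{div}(p-p^*)|\le2\varepsilon\quad\text{on }\Sigma.\tag{8}$$
Since $|p|,|p^*|\le C$, the image $w'$ is admissible. For the rest of the proof, let $w$ be admissible and put $v=w-u^*$.

*Step 1: passive pixels.* We have $Q_x(w)/\Lambda^2\to Q_x(U)\ne0$ and $\nabla u(x)/\Lambda\to\nabla U(x)$. By Assumption 1(iii), $\mathcal D_x(w)\to\mathcal K(Q_x(U))$. The uniqueness of the maximizer in Lemma 1(c) then gives
$$p(x)=p^*(x)+o(1).\tag{9}$$

*Step 2: gates.* Since $Q_x(U)=0$, equation (6) yields
$$\frac{|\lambda_x|}{\Lambda\kappa_x}Q_x(w)=\zeta_x+o(1),\qquad\zeta_x:=q_0+\mathrm i\mu_x+|\lambda_x|L_xv.$$
Suppose that $|\zeta_x|\ge\frac12$. Then the coherence at $x$ tends to infinity. The direction of $\nabla u(x)$ tends to that of $(1,1)$. By (2) and Assumption 1(iii),
$$\phi_x:=p_1(x)+p_2(x)-\Phi(q_0)=\Phi(\zeta_x)-\Phi(q_0)+o(1).\tag{10}$$
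At a tap we have $\zeta_t=q_0+O(\gamma)$. For small $\gamma$, (10) therefore applies and gives $\phi_t=O(\gamma)+o(1)$.

*Step 3: sensor zones.* By (L3), a sensor pixel other than an input lies only in triples of passive pixels. So $u-u^*=o(1)$ there, by (8) and (9). An amplifier $g$ lies in $\Delta_g$ and in two triples of passive pixels. Hence
$$(u-u^*)(g)=\phi_g+o(1).\tag{11}$$

*Step 4: wires.* Let $E$ be the set of flat pixels of $W_k$. Since $u^*=0$ on $W_k$, we obtain from (8), (9) and (L3) that
$$u=y+\operatorname{div}(1_Ep)\quad\text{on }W_k,\qquad y=\sum_{\text{taps }t\in W_k}\phi_t1_{\{t\}}+o(1).$$
Together with (2), this says that $u|_{W_k}$ is the unique minimizer of
$$z\mapsto\frac12\|z-y\|_2^2+\sum_{x\in E}h_{\mathcal D_x(w)}(\nabla z(x)),\qquad z\in\mathbb R^{W_k}.$$
The triples $\Delta_x$, $x\in E$, cover and connect $W_k$. Thus every function of mean zero on $W_k$ is the divergence of a field on $E$. With $\bar y$ the mean of $y$, we can write $\bar y=y+\operatorname{div}\tilde p$, where $\tilde p$ is supported on $E$ and
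$$\|\tilde p\|_\infty=O(\|y\|_\infty)=O(\gamma)+o(1).$$
For small $\gamma$ and then suitable $\Lambda,\varepsilon$, we have $\tilde p(x)\in B_c(0)\subset\mathcal D_x(w)$. So the constant $\bar y$ satisfies the optimality condition, and
$$u\equiv\frac1{|W|}\sum_{\text{taps }t\in W_k}\phi_t+o(1)\quad\text{on }W_k.\tag{12}$$
Steps 3 and 4 prove (a).

*Step 5: clean steering images.* If $w$ is clean, Lemma 1(b) gives $L_xv=\theta_x\mathrm i\,v(\iota(x))+O(\gamma^2)$. Consequently,
$$\zeta_x=q_0+\mathrm i\big(\lambda_xv(\iota(x))+\mu_x\big)+O(|\lambda_x|\gamma^2).$$
For small $\gamma$ we have $|\operatorname{Re}\zeta_x|\ge\frac12$, so (10) applies at all gates. Consider a link from $j$ to $k\in\Gamma$. Since $v(\iota(g))=\gamma s_j(w)+O(\gamma^2)$ and $\iota(t)=g$, we find
$$\phi_g=\varphi(\lambda_rs_j(w)+\mu_r)+O(\gamma)+o(1),\qquad\phi_t=\varphi(\lambda_tv(g))+O(\gamma^3)+o(1).$$
Each node has four neighbors, so (4) and (11) give
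$$|s_k'(w')-G(s(w))_k|\le\delta/4+O(\gamma)+o(1).$$
Furthermore, $\varphi(\lambda_tv(g))/(\gamma|W|)\to d_rv(g)$ as $\gamma\to0$, uniformly for $|v(g)|\le8C+3$. By (12),
$$|s_k(w')-s_k'(w)|\le e(\gamma)+o(1),\qquad\text{where } e(\gamma)\to0\text{ as }\gamma\to0.$$
Choosing $\gamma$ small, and then $\Lambda$ large and $\varepsilon$ small, proves (b). □

*Proof of Theorem 1* (i) Apply Lemma 2 with $w=w'=u$. Part (a) shows first that $u$ is admissible and then that it is clean. The two estimates in (b) add up to the claim.

(ii) Let $w^0$ equal $\gamma s_k^0$ on $W_k$ for $k\in\Gamma$, and $u^*$ elsewhere. All images sufficiently close to $w^0$ are clean, and their state is within $\delta$ of $s^0$. By Lemma 2(a), their iterates are clean. Applying (b) twice gives the claim.

(iii) Let $X$ be the set of clean images $w$ with
$$\|s(w)-s^0\|_\infty\le\delta,\qquad\|s'(w)-s^0\|_\infty\le\delta/2.$$
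It is closed and convex, and it is invariant by Lemma 2. To find an element of $X$, add $\varphi(\lambda_rs_j^0+\mu_r)$ to $w^0$ at the amplifier of each link from $j$ to $k\in\Gamma$, with $s_j^0=0$ for $j\notin\Gamma$. The resulting image is clean and has state $s^0$. By (4), its intermediate state is within $\delta/4$ of $G(s^0)=s^0$. □

## 5 Applications

Let $\Theta_{\alpha,\beta}$ be the function that is $0$ below $\alpha$, is $1$ above $\beta$, and is affine in between. Put $\Theta:=\Theta_{0.2,0.8}$. We apply Theorem 1 with $\delta=1/50$ and with $\mathcal F$ consisting of
$$0,\quad\Theta,\quad1-\Theta,\quad\Theta_{0.2,0.4},\quad\Theta_{0.6,0.8},\quad\pm\mathrm{id}.$$
Each of these is multiplied by a continuous, compactly supported cutoff that has values in $[0,1]$ and equals one on $[-3,3]$. We *read* a state as $0$ if it is at most $0.1$, as $1$ if it is at least $0.9$, and as $\bot$ otherwise.

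### 5.1 Computational Complexity

**Theorem 2** *For every model that satisfies Assumption 1, there are $\varepsilon>0$ and a finite set $\mathcal A\subset\mathbb Q$ such that the following problem is PPAD-hard: given a square image $f$ with values in $\mathcal A$, find an $\varepsilon$-solution.*

The proof uses the following result.

**Theorem 3** (cf. Theorem 2.1 in [2]) *The following problem is PPAD-complete. Given are variables and a set of NOR and PURIFY gates, each on three distinct variables, such that every variable is the output of exactly one gate. Find values in $\{0,1,\bot\}$ that satisfy all gates:*

- *NOR has two inputs and one output. If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.*
- *PURIFY has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.*

*Proof of Theorem 2* We build a network from four components. Each equation below specifies the functions entering the node on its left side. All other $F_{kj}$ are zero.

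- Copy: $y=\Theta(x)$.
- NOR: $z=\Theta(x)+\Theta(x')$ and $y=1-\Theta(z)$.
- PURIFY: $y=\Theta_{0.2,0.4}(x)$ and $y'=\Theta_{0.6,0.8}(x)$.
- Crossing, on a $3\times3$ block with center $z$ and the other nodes labeled by compass directions:
$$y_W=\Theta(x),\quad y_N=\Theta(x'),\quad z=y_W+y_N,\quad y_{NE}=y_N,\quad y_{SW}=y_W,$$
$$y_E=z-y_{NE},\qquad y_S=z-y_{SW}.$$

Suppose that $\|s-G(s)\|_\infty\le\delta$. Every component receives its inputs through functions with values in $[0,1]$. Following its equations in order shows that all states lie in $[-3,3]$, so the cutoffs are inactive.

The NOR component satisfies its gate condition on the readings. So does the PURIFY component, because $y$ reads $1$ if $x\ge0.4$, and $y'$ reads $0$ if $x\le0.6$. In a crossing, $y_E$ and $y_S$ are within $4\delta<0.1$ of $\Theta(x)$ and $\Theta(x')$, respectively. Hence copies and crossings preserve the readings $0$ and $1$.

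Given an instance of the problem in Theorem 3, place one component for each gate. Connect outputs to inputs by branching paths of copies, and use suitably rotated crossings where paths intersect. With separate rows for the variables and separate columns for the gate terminals, this takes polynomial time and space.

Assign to each variable the reading at the corresponding output node of its gate. The paths preserve $0$ and $1$, and the hypotheses of the gate conditions involve only these two values. The assignment therefore satisfies all gates. By Theorem 1(i), every $\varepsilon$-solution for the image $f^*$ on $\Omega=\Sigma$ provides such an $s$. We may take $\gamma$ rational, so the readings are computable in polynomial time. □

### 5.2 Noisy Data

Theorem 1 tolerates perturbations of the pattern and imposes nothing on the data outside it. This yields a statement that does not depend on any complexity assumption.

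**Theorem 4** *Let Assumption 1 hold. Let $f=f_0+\xi$, where $\|f_0\|_\infty\le B$ and the $\xi(x)$ are independent centered Gaussian variables with a fixed positive variance. There is a $c_0>0$, depending only on the model, $B$ and the variance, such that for all sufficiently large $n$ the following hold with probability at least $1-e^{-c_0n}$.*

*(i) There are at least $2^{c_0n}$ solutions whose mutual distances in the maximum norm are at least $c_0$.*

*(ii) There is a non-empty open set of initial images for which the outer iterates satisfy $\limsup_\nu\|u^{\nu+1}-u^\nu\|_\infty\ge c_0$.*

*Proof* Consider two networks of size $2$, each with only two active, adjacent nodes:
$$G_1(s_1,s_2)=(\Theta(s_2),\Theta(s_1)),\qquad G_2(s_1,s_2)=(1-\Theta(s_2),\Theta(s_1)).$$
Their patterns have a fixed size. Choose disjoint squares of this size in $\Omega$, with their number proportional to $n$. On each square, $f$ matches a prescribed pattern to within $\varepsilon$ with probability bounded below by a positive constant. Different squares are independent. By Chernoff's bound, both patterns occur on a fixed positive fraction of the squares, except with exponentially small probability.

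(i) On each square that carries $G_1$, Theorem 1(iii) applies with $s^0=(0,0)$ and with $s^0=(1,1)$. Choose one of the two invariant sets for each such square. Since the squares are disjoint, the intersection of the chosen sets is non-empty. It is also closed, convex and invariant. By Assumption 1(ii) and strong convexity in (1), $T_f$ is continuous, and its range is bounded by (2). Brouwer's theorem gives a solution in the intersection. Solutions for different choices differ by at least $(1-2\delta)\gamma$ at some pixel.

(ii) Apply Theorem 1(ii), with $s^0=(0,0)$, to a square that carries $G_2$. The readings of $s(u^{2\nu})$ run forever through the cycle $(0,0),(1,0),(1,1),(0,1)$. Hence $\|u^{2\nu+2}-u^{2\nu}\|_\infty\ge0.8\gamma$ for all $\nu$. □

*Remark 2* For data as in (ii), no continuous energy decreases strictly under $T_f$ at every image that is not a solution. Otherwise all limit points of the bounded sequence $(u^\nu)$ would be solutions, which would force $u^{\nu+1}-u^\nu\to0$.

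*Remark 3* These results are consistent with the contraction theorems of [5, 7]. The model is fixed first, and the contrast $\Lambda$ is chosen afterwards, so our images violate the smallness conditions imposed there. We have not estimated the constants. The construction gives a very large contrast and very small $\varepsilon$ and $c_0$, so Theorem 4 is asymptotic and makes no prediction for images of practical size.

## 6 Conclusion

Under Assumption 1, turning any non-circular constraint set with the structure tensor of the solution allows the input image to program the denoiser. Unless all of PPAD is solvable in polynomial time, an efficient algorithm for such a model must therefore restrict the data or accept a weaker notion of solution. Our proof does not cover kernels with $b<a+4$ or the double direction model of [5]. It also leaves open the smallest contrast at which hardness appears.

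## A Appendix

### A.1 Approximation on the Real Line

**Lemma 3** *Let $\varphi:\mathbb R\to\mathbb R$ be continuous and non-constant, with finite limits at $\pm\infty$. Then every $F\in C_0(\mathbb R)$ is a uniform limit of linear combinations of the functions $\varphi(\lambda\cdot+\mu)$ with $\lambda>0$ and $\mu\in\mathbb R$.*

*Proof* We follow the Fourier argument of [3]. The function $\psi:=\varphi(\cdot+1)-\varphi$ belongs to $C_0(\mathbb R)$. It is not zero, since a periodic function with a limit at infinity is constant. By the Hahn–Banach theorem, it suffices to show that a finite measure $\chi$ that annihilates all $\psi(\lambda\cdot+\mu)$ is zero. After convolution with a Gaussian we may assume $\chi\in L^1$. After reflection we then have $\chi*\psi(\lambda\cdot)=0$ for all $\lambda>0$.

If the convolution of an $L^1$ function with an $L^\infty$ function vanishes, then the Fourier transform of the first vanishes on the support of the Fourier transform of the second [12, Theorem 9.3]. The support of $\hat\psi$ is symmetric because $\psi$ is real. It contains a non-zero point because $\psi$ is not a polynomial. Its dilates thus cover $\mathbb R\setminus\{0\}$, and so $\hat\chi=0$. □

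### A.2 Free Controls

**Lemma 4** *Every passive pixel $x$ has a corner whose two controls are free, unless $x=g-(1,1)$ for an amplifier $g$. In that case, the horizontal control of the upper left corner is free.*

*Proof* Suppose first that $x$ is more than $8\ell$ away from all amplifiers. Then $N(x)$ meets no window of a gate. By (L2), we can choose $\omega_2$ so that the controls avoid the two rows, and $\omega_1$ so that they avoid the two columns.

Otherwise we use the coordinates of (5). By (L1), the pixels of $N(x)$ that are not free lie in one of the sets
$$N(g)\subset[-\ell,\ell]^2,\qquad N(t)\subset[-2\ell,0]\times[1-2\ell,1],$$
or in the nearby parts of $W_j$ and $W_k$. These parts are contained in
$$[\ell,\infty)\times[\ell-1,\ell]\qquad\text{and}\qquad(-\infty,1-\ell]\times[-\ell,1-\ell],$$
respectively. There are three cases.

1. *$\Delta_x$ meets $W_j$ or $S(g)$.* Then $x_2\ge2$. The controls of both upper corners lie in rows $\ge\ell+1$ and are free.

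2. *$\Delta_x$ meets $W_k$.* Then $x_2\le t_2$ and $x\ne t$. Take a lower corner that points away from $t$. Its controls lie outside $N(t)$ by (C2). They lie in rows $\le2-2\ell<-\ell$, so they are free.

3. *$\Delta_x$ meets $S(t)$.* Then $x_1\le0$, $x_2\ge3-\ell$ and $x\ne g$. The upper left controls lie in negative columns and in rows $\ge2$, so they avoid $N(t)$ and the wires. They also avoid $N(g)$ if $x_1\le-2$ or, by (C2), if $x_2\ge0$.

   In the remaining situation, $x_1\in\{-1,0\}$ and $x_2\le-1$. The lower right controls lie in positive columns and negative rows, so they avoid $N(t)$ and the wires. They also avoid $N(g)$ if $x_2\le-2$ or, by (C2), if $x_1=0$.

   Only $x=(-1,-1)$ is left. The horizontal control of its upper left corner is $(-\ell-1,\ell-2)$, which is free. □
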